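\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\strategy}[2]{\par\medskip\noindent
\fbox{\parbox{0.95\linewidth}{\centerline{\textbf{#1}}\smallskip #2}}\par\medskip}

\begin{document}
\title{Detecting Cooperative Zero-Dynamics Attacks on Arbitrary Links: Two Monitored Agents Suffice on a Weighted Star for Almost Every State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
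A cooperative zero-dynamics attack (ZDA) counters a topology-switching defense by rewiring the network. Mao et al.\ showed how to detect it in a second-order consensus system, provided that both ends of every altered link are monitored. We remove this restriction. The attacker may cut, create and reweight any number of links, as long as the corrupted graph is undirected, has nonnegative weights and stays constant on some time window. We assume noise-free outputs, nominal Laplacians with distinct eigenvalues, and a nominal state that excites every disagreement mode, as almost every state does. We then give a necessary and sufficient condition for detectability, up to a relabeling of the non-monitored agents and a common motion of all agents. For $n$ agents, the condition holds with two monitored agents on an explicit weighted star, and with four on a uniformly weighted path. It holds with at most $2\sqrt{nZ}$ for almost all weights on any connected graph with zero forcing number $Z$. For $n\ge3$, one monitored agent never suffices against an attacker who can steer the other agents beforehand. We also give an exact condition for intermittent attacks and an observer-based detection algorithm.
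\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworks} of agents that run a consensus protocol are usually supervised through a few of their members. This exposes them to the zero-dynamics attack (ZDA), which drives the state along a trajectory that the monitored outputs cannot see. For a fixed network, the known guarantees tie the number of misbehaving agents to the connectivity of the graph \cite{sh11,pbb12}. Teixeira et al.\ \cite{tssj12} proposed to reveal a ZDA by changing the dynamics, and Mao, Akyol and Zhang \cite{maz17} did so by switching the topology.

Mao, Jafarnejadsani, Zhao, Akyol and Hovakimyan \cite{mao20} studied an attacker who anticipates this defense. Their \emph{intermittent} ZDA pauses around the switching times. Their \emph{cooperative} ZDA alters links so that the injected signal remains a ZDA after the switch. They gave spectral conditions under which both are detectable, and these conditions are now known to hold for almost all weights on every connected graph \cite{ppp18,pgpr26}. Their theorem on the cooperative ZDA \cite[Thm.~2]{mao20} has one further hypothesis: the set $\mathbb{D}$ of endpoints of altered links lies in the monitored set $\M$. To protect every link by that theorem, one must monitor all $n$ agents.

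Later work on topology switching has added local observers \cite{bj21} and optimized the choice of topologies \cite{tsu24}, for attacks on inputs and outputs. Topology changes have been studied separately as faults. Battistelli and Tesi \cite{bt15} and Fattore and Valcher \cite{fv26} characterize when a given change is discernible, and Zhang et al.\ \cite{zxzs20} treat finite lists of failures under generic weights. An attacker, however, selects the change from a continuum after seeing the weights and the state. Related identification results measure every agent \cite{wtc17}, or use known inputs on a known graph \cite{wtc18}, or start from normalized eigenvector data within a restricted class of graphs \cite{bill21}. To our knowledge, no earlier result excludes all adversarial rewirings with a bounded number of passively monitored agents.

This paper asks how many agents must be monitored when every link can be attacked. We assume noise-free outputs, and corrupted graphs that are undirected, nonnegatively weighted and piecewise constant in time. Our contributions are the following.
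\begin{itemize}
\item We characterize the detectability of the cooperative ZDA with no restriction on $\mathbb{D}$ (Theorem~\ref{thm:exact}). The nominal Laplacian must have distinct eigenvalues, and the nominal state must excite all disagreement modes. Detectability is up to a relabeling and a common motion. For the attacks of \cite{mao20}, relabeling is excluded too if the nominal positions are distinct.
\item We show that \emph{two} monitored agents meet this condition on an explicit star, for every $n\ge3$. Four suffice on a uniformly weighted path. At most $2\sqrt{nZ}$ suffice for almost all weights on a connected graph with zero forcing number $Z$ (Theorem~\ref{thm:main}).
\item We show that two is the minimum, if the attacker may steer the non-monitored agents before rewiring (Theorem~\ref{thm:one}).
\item We give the exact condition for intermittent attacks of arbitrary waveform (Theorem~\ref{thm:int}), and an observer-based detector (Theorem~\ref{thm:alg}).
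\end{itemize}

Sections II and III set up the problem, and Section IV describes the attacks. Section V states the detectability results and Section VI the algorithm. Section VII gives examples, and Section VIII concludes. The theorems are proved in the appendices.

\section{Preliminaries}
\subsection{Notation}
The agents form the set $\mathbb{V}=\{1,\dots,n\}$, with $n\ge3$. We write $I$ for the identity matrix, $\one$ for the all-ones vector, and $\e_1,\dots,\e_n$ for the \emph{coordinate vectors}. Norms are Euclidean unless stated otherwise. For the nonempty monitored set $\M\subseteq\mathbb{V}$, the matrix $E$ has the columns $\e_i$, $i\in\M$.

A \emph{Laplacian} is a real symmetric matrix $\Lap$ with $\Lap\one=0$ and off-diagonal entries $-a_{ij}\le0$. Its graph has the links $\{i,j\}$ with $a_{ij}>0$. It is \emph{connected} if this graph is, that is, if $\one$ spans $\ker\Lap$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $q_1=\one/\sqrt n,q_2,\dots,q_n$.

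\subsection{Definitions}
\begin{definition}
A \emph{free motion} of $\Lap$ is a solution of $\ddot x+\dot x+\Lap x=0$. If $\Lap$ has distinct eigenvalues, a free motion is \emph{rich} if $(q_j^\top x,q_j^\top\dot x)\ne(0,0)$ for $j=2,\dots,n$.
\end{definition}

Richness does not depend on the time at which it is tested. It fails only on $n-1$ subspaces of codimension two in the state space.

\begin{definition}[\cite{aim08}]
Color some vertices of a graph black. Whenever a black vertex has exactly one non-black neighbor, it may \emph{force} that neighbor to become black. The initial set is a \emph{zero forcing set} if all vertices can become black. The least size of such a set is the \emph{zero forcing number} $Z$.
\end{definition}

\subsection{Control Protocol}
We use the model of \cite{mao20}. Agent $i$ obeys $\ddot x_i=-\dot x_i+\sum_j a_{ij}^{\sigma(t)}(x_j-x_i)$, where $\sigma(t)$ indexes the active topology. The nominal system is thus
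\begin{equation}\label{eq:nom}
\ddot x+\dot x+\Lap_{\sigma(t)}x=0,\qquad y=E^\top(c_1x+c_2\dot x).
\end{equation}
The pair $(c_1,c_2)$ is $(0,1)$, $(1,0)$ or $(1,1)$. Up to sensor gains, these are the three output types of \cite[Thm.~1]{mao20}. \emph{Consensus} means that $x_i-x_j\to0$ and $\dot x_i\to0$ for all $i,j$.

\section{Problem Formulation}
\begin{asm}\label{asm:att}
The attacker
\begin{enumerate}
\item may know all topologies, switching times and states;
\item may add piecewise continuous signals to all inputs and outputs, and falsify the reported initial condition;
\item may replace $\Lap_{\sigma(t)}$ by any piecewise constant Laplacian $\Lh(t)$ on $\mathbb{V}$, connected or not.
\end{enumerate}
\end{asm}
\begin{asm}
The defender
\begin{enumerate}
\item chooses $\M$, the switching times and the nominal topologies, all of which are connected;
\item sees only the reported initial condition and the monitored outputs, without noise.
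\end{enumerate}
\end{asm}

\subsection{Topology Switching Strategy}
The signal $\sigma$ is constant on each \emph{dwell interval} $[t_k,t_{k+1})$. It runs periodically through $\Lap_0,\dots,\Lap_{\ell-1}$ with dwell times $\tau_0,\dots,\tau_{\ell-1}$. Our detectability conditions concern one dwell interval at a time.

\subsection{System Description}
The system under attack is
\begin{subequations}\label{eq:att}
\begin{align}
&\ddot{\breve x}+\dot{\breve x}+\Lh(t)\breve x=g(t),\label{eq:atta}\\
&\breve y=E^\top(c_1\breve x+c_2\dot{\breve x})+h(t).
\end{align}
\end{subequations}
From now on, $x$ is the \emph{nominal motion}, the solution of \eqref{eq:nom} from the reported initial condition. An attack is \emph{stealthy} on an interval if $\breve y=y$ there. We define the space of \emph{common motions}
\[
\mathcal{K}=\{(\alpha+\beta e^{-t})\one:\ \alpha,\beta\in\mathbb{R},\ (c_1-c_2)\beta=0\}.
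\]
These are free motions of every Laplacian. Their outputs are constant, so a constant bias $h$ hides them.

\subsection{Privacy of the Global State}
If $c_2=1$, then $\one$ (for $c_1=0$) or $e^{-t}\one$ (for $c_1=1$) gives zero output under all topologies. The outputs then determine no agent's full state, so the privacy requirement of \cite{mao20} holds for every design below.

In \cite{mao20}, this requirement motivates the restriction $\mathbb{D}\subseteq\M$. Under the defense conditions there, however, the outputs determine the nominal motion up to $\mathcal{K}$ (see Theorem~\ref{thm:int}). An eavesdropper who knows the topology can therefore recover every difference $x_i-x_j$, and links act only through these differences. For this reason we let the attacker target every link.

\section{Stealthy Attack Model}
One notion covers both attacks of \cite{mao20}.

\begin{definition}\label{def:win}
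A \emph{window} consists of a nonempty open subinterval $\mathbb{I}$ of a dwell interval and a solution $\mathbf{x}$ of \eqref{eq:atta} on $\mathbb{I}$, such that $\Lh(t)=\Lh$ and $E^\top(c_1\mathbf{x}+c_2\dot{\mathbf{x}})+h$ are both constant on $\mathbb{I}$. Its \emph{free part} is $\hat x=\breve x-\mathbf{x}$.
\end{definition}

The free part is a free motion of $\Lh$, and its output differs from $\breve y$ by a constant. A window may be arbitrarily short. Nothing is assumed about the attack outside it.

\subsection{Intermittent Zero-Dynamics Attack}
A \emph{pause window} is a window with $g=0$, $h$ constant and $\mathbf{x}=0$, so that $\hat x=\breve x$. Each pause of the intermittent ZDA of \cite{mao20} contains one. Between pauses we allow arbitrary signals, which gives the attacker the following ability.

\begin{prop}\label{prop:steer}
Let $\hat x$ be a free motion of a Laplacian $\Lh$, with $E^\top\hat x=E^\top x$ on a dwell interval. Then some attack with $h=0$ and a true initial condition is stealthy at all times, and has a pause window with Laplacian $\Lh$ and $\breve x=\hat x$.
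\end{prop}
\begin{IEEEproof}
Take a smooth function $\varphi$ supported inside the dwell interval and equal to one on a subinterval $\mathbb{I}$. Use $\Lh$ on $\mathbb{I}$ and the nominal topology elsewhere. Put $\breve x=x+\varphi(\hat x-x)$ and define $g$ by \eqref{eq:atta}. Then $E^\top\breve x=E^\top x$ at all times, and $g=0$ on $\mathbb{I}$.
\end{IEEEproof}

\subsection{Cooperative Zero-Dynamics Attack}
In the cooperative ZDA of \cite[Sec.~IV-B]{mao20}, the topology is corrupted at a switching time $t_k$, and $(g,h)$ is an exponential ZDA of the corrupted system. Each interval $(t_k,t_k+\varepsilon)$ within the dwell interval is then a window, with $\mathbf{x}$ the zero-output trajectory of the ZDA. That model also has $\hat x(t_k)=x(t_k)$. We call a window that starts at $t_k$ and has this property \emph{matched}.

For general windows, one ambiguity is unavoidable. Let $\Lap_r$ be the active nominal Laplacian and let $P$ be a permutation matrix with $PE=E$. Proposition~\ref{prop:steer} applies to $P\Lap_rP^\top$ and $Px$, so non-monitored agents can exchange roles unseen.

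\begin{definition}\label{def:det}
The cooperative ZDA is \emph{detectable along $x$} on a dwell interval with topology $\Lap_r$ if the following holds. For every attack, and every window in that interval on which it is stealthy, there is a permutation matrix $P$ with
\begin{equation}\label{eq:det}
PE=E,\qquad \Lh=P\Lap_rP^\top,\qquad \hat x-Px\in\mathcal{K}.
\end{equation}
\end{definition}

The hypothesis $\mathbb{D}\subseteq\M$ cannot simply be deleted from \cite[Thm.~2]{mao20}, as the next example shows.

\begin{ex}[Complete Graphs]\label{ex:complete}
Let $\Lap_r$ have distinct eigenvalues and $a_{ij}>0$ for all $i\ne j$, and let $|\M|\le n-5$. Let $U$ be a small nontrivial rotation of a plane orthogonal to $\one$, $x(t_k)$, $\dot x(t_k)$ and the columns of $E$. Then $\Lh=U\Lap_rU^\top$ is a Laplacian different from $\Lap_r$. Installing it at $t_k$, with $g=0$ and $h=0$, gives $\breve x=Ux$ and $\breve y=y$ on the dwell interval. Yet for almost all weights, the eigenvalues are distinct and each nonconstant eigenvector has nonzero, pairwise distinct entries \cite[Thm.~1.2]{pgpr26}. All spectral conditions of \cite{mao20} then hold.
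\end{ex}

\section{Detectability of Stealthy Attacks}
\subsection{Detectability of Intermittent Zero-Dynamics Attack}
\strategy{Defense Strategy Against Intermittent ZDA}{(O)\ \ No eigenvector of $\Lap_r$ vanishes on all of $\M$.}

\begin{thm}\label{thm:int}
Let $\Lap_r$ be connected. Condition (O) holds if and only if $\breve x-x\in\mathcal{K}$ on every stealthy pause window with $\sigma=r$ and $\Lh=\Lap_r$.
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{rem}
Condition (O) is the classical Hautus test. It is weaker than the conditions of \cite[Thm.~1]{mao20}, which ask for distinct eigenvalues and for one agent that sees every mode. For an exponential ZDA, the deviation $\delta=\breve x-x$ satisfies $\dot\delta=\eta\delta$ and $g=(\eta^2+\eta)\delta+\Lap_r\delta$. At the boundary of a stealthy pause, Theorem~\ref{thm:int} therefore forces $g=0$ if $c_1\ne c_2$, or if $h=0$ during the pause.
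\end{rem}

\subsection{Detectability of Cooperative Zero-Dynamics Attack}
\begin{definition}
An invertible real matrix $T$ is \emph{admissible} for $(\Lap,\M)$ if $TE=E$ and $T\Lap T^{-1}$ is a Laplacian. The pair $(\Lap,\M)$ is \emph{rigid} if $\Lap$ has distinct eigenvalues and every admissible $T$ is a permutation matrix.
\end{definition}

Admissible matrices need not be orthogonal. A passive observer sees each eigenvector on $\M$ only up to an unknown amplitude.

\begin{thm}\label{thm:exact}
Let $\Lap_r$ have distinct eigenvalues, and let $x$ be rich on a dwell interval $[t_k,t_{k+1})$ with topology $\Lap_r$. The cooperative ZDA is detectable along $x$ if and only if $(\Lap_r,\M)$ is rigid. In that case:
\begin{itemize}
\item condition (O) holds;
\item if $x(t_k)$ has pairwise distinct entries, then every stealthy matched window has $\Lh=\Lap_r$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
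See Appendix C.
\end{IEEEproof}

Our main result is that very few monitored agents can achieve rigidity, although the attacker controls $n(n-1)/2$ weights.

\strategy{Defense Strategies Against Cooperative ZDA}{
(S)\ \ \emph{Star.} The links are $\{1,i\}$, $i=2,\dots,n$. The weights $a_{13},\dots,a_{1n}$ are pairwise distinct and lie in $(0,a_{12}/4]$. The monitored set is $\M=\{1,2\}$.

\smallskip
(P)\ \ \emph{Path} ($n\ge4$). The links are $\{i,i+1\}$, $i=1,\dots,n-1$, all of the same weight. The monitored set is $\M=\{1,b-1,b,b+1\}$, where $b=\lceil 2n/3\rceil$.}

\begin{thm}\label{thm:main}
Rigidity holds in the following cases.
\begin{enumerate}
\item Every pair $(\Lap,\M)$ of type (S) is rigid.
\item Every pair $(\Lap,\M)$ of type (P) is rigid.
\item Every connected graph with zero forcing number $Z$ has a set $\M$ with $|\M|\le2\sqrt{nZ}$ such that $(\Lap,\M)$ is rigid for almost all positive weights on its links.
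\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{thm}\label{thm:one}
Let $n\ge3$ and $|\M|=1$. Under Assumption~\ref{asm:att}, for every connected $\Lap_r$ and every nominal motion $x$, the cooperative ZDA is not detectable along $x$.
\end{thm}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Thus, for every $n\ge3$, the least number of monitored agents with which some topology achieves Definition~\ref{def:det} along rich motions is exactly two.

\begin{rem}\label{rem:keep}
Theorem~2 of \cite{mao20} covers all states outside consensus, while Theorem~\ref{thm:exact} excludes a larger set, still of measure zero. The stars (S) also satisfy the spectral conditions of \cite{mao20} (Appendix D, Step 1). With $c_2=1$, they therefore keep the guarantees given there.
\end{rem}

\begin{rem}
The choice of graph matters. A complete graph with $|\M|\le n-3$ is never rigid, because small rotations of a plane orthogonal to $\one$ and to the columns of $E$ are admissible. The defender may, however, leave links unused. Strategy (P) is available whenever the communication graph has a Hamiltonian path.
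\end{rem}

\begin{rem}
Theorem~\ref{thm:one} uses the steering of Proposition~\ref{prop:steer}, and we do not claim it for matched windows alone. Also, some condition such as Definition~\ref{def:win} is needed for detection, since the input $g=(\Lh-\Lap_r)x$ cancels any rewiring. Finally, as in \cite{mao20}, the results do not address an attacker who neither pauses nor alters a link.
\end{rem}

\section{Attack Detection Algorithm}
\subsection{Luenberger Observer under Switching Topology}
We use the observer of \cite{mao20}, but with proportional injection for all three output types:
\begin{subequations}\label{eq:obs}
\begin{align}
&\ddot{\tilde x}+\dot{\tilde x}+\Lap_{\sigma(t)}\tilde x=-E\rho,\\
&\rho=E^\top(c_1\tilde x+c_2\dot{\tilde x})-\breve y.
\end{align}
\end{subequations}

\subsection{Strategic Topology-Switching Algorithm}
The hypotheses on the state in Theorem~\ref{thm:exact} concern the nominal motion, which the defender can compute. Algorithm~1 tests them, so a falsified initial condition cannot be used to avoid them.

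\begin{algorithm}[ht]
\caption{Switching Among Rigid Topologies}
\KwIn{Rigid pairs $(\Lap_r,\M)$ and dwell times $\tau_r$, $r=0,\dots,\ell-1$.}
Start \eqref{eq:obs} from the reported initial condition\;
\For{$k=0,1,2,\dots$}{
Set $r=k\bmod\ell$ and $t_{k+1}=t_k+\tau_r$, and activate $\Lap_r$\;
Raise an alarm if the observer state at $t_k$ is not rich for $\Lap_r$, or if $\tilde x(t_k)$ has two equal entries\;
Raise an alarm whenever $\rho(t)\ne0$, $t\in[t_k,t_{k+1})$\;}
\end{algorithm}

\begin{thm}\label{thm:alg}
Algorithm 1 has the following properties.
\begin{enumerate}
\item If no alarm is raised before the end of a window, then \eqref{eq:det} holds on it for some permutation matrix $P$. If the window is matched, no link is altered on it.
\item Without attacks, no alarm is ever raised for almost every initial condition.
\item Without attacks, if $\tau_0$ is large enough given the other dwell times, the agents reach consensus. From any observer state, the errors in velocities and relative positions tend to zero. If $c_1=1$, so do the errors in positions.
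\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\section{Examples}
\subsection{Detection of Cooperative ZDA}
The star with $(a_{12},a_{13},a_{14})=(8,1,2)$ and $\M=\{1,2\}$ is of type (S). It has
\[
\det(I-s\Lap)=1-22s+78s^2-64s^3,
\]
whose integral over $[0,1/8]$ is zero. Suppose the attacker moves the link $\{1,3\}$ to $\{3,4\}$. The sum and the product of the nonzero eigenvalues are unchanged, but $78$ becomes $86$ and the integral becomes positive. The proof of Theorem~\ref{thm:main} rests on this sign. For $n=16$, the size simulated in \cite{mao20}, strategy (P) protects all $120$ possible links with $\M=\{1,10,11,12\}$.

\subsection{Failure with One Monitored Agent}
Consider the star with $(a_{12},a_{13})=(4,1)$ and the triangle with $(a_{12},a_{13},a_{23})=\frac1{21}(85,16,4)$. Both have the eigenvalues $0$ and $5\pm\sqrt{13}$, and neither has an eigenvector that vanishes at agent 1. By the construction in Appendix E, the triangle can imitate every output of the star if $\M=\{1\}$. Along rich motions, monitoring agent 2 as well exposes it.

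\subsection{Comparison with Existing Works}
Table~\ref{tab} lists the topology changes covered by the closest results. The works \cite{bt15,fv26,zxzs20,wtc17,wtc18} use their own agent models and do not treat a concurrent ZDA.

\begin{table}[ht]
\caption{Topology Changes Covered}\label{tab}
\centering\footnotesize
\begin{tabular}{p{1.1cm}p{3.0cm}p{3.3cm}}
\toprule
Source & Changes & Information used\\
\midrule
\cite{mao20} & links inside $\M$ & all $n$ agents, to cover all links\\
\cite{bt15,fv26} & one given change & a test on the two Laplacians\\
\cite{zxzs20} & a finite list of failures & some agents, generic weights\\
\cite{wtc18} & weights on a known graph & inputs and outputs on a zero forcing set\\
\cite{wtc17} & any Laplacian & all $n$ agents\\
This paper & any Laplacian, up to relabeling & 2 agents for (S) or 4 for (P), rich motion\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
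Along rich motions and with noise-free outputs, two monitored agents on a suitable star expose, up to relabeling, every rewiring that accompanies a ZDA. One agent cannot do so on any topology if the attacker may steer the others. The proofs rely on the nonnegativity of the corrupted weights, and they give no detection margin under noise. Such margins, and the least number of monitored agents for a prescribed graph, remain open.

\section*{Appendix A: Auxiliary Lemmas}
For a free motion $x$ of $\Lap$, let $x^{\mu}$ be its orthogonal projection onto $\ker(\Lap-\mu I)$. Thus $x=\sum_\mu x^\mu$, and $x^\mu=0$ unless $\mu$ is an eigenvalue.

\begin{lem}\label{lem:modes}
Let $x$ and $\hat x$ be free motions of Laplacians $\Lap$ and $\Lh$ whose outputs differ by a constant on an open interval. Then $E^\top\hat x^\mu=E^\top x^\mu$ for all $\mu>0$. If both Laplacians are connected, then $\hat x^0-x^0\in\mathcal{K}$.
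\end{lem}
\begin{IEEEproof}
Let $\partial=d/dt$. The entries of $x^\mu$ and $\hat x^\mu$ lie in $\mathcal{S}_\mu=\ker(\partial^2+\partial+\mu)$. These spaces are invariant under $\partial$. On any open interval they are linearly independent, being eigenspaces of $\partial^2+\partial$. Constants lie in $\mathcal{S}_0$. Hence $(c_1+c_2\partial)E^\top(\hat x^\mu-x^\mu)$ is zero for $\mu>0$ and constant for $\mu=0$.

For each output type, $\ker(c_1+c_2\partial)\subseteq\mathcal{S}_0$. This gives the first claim. In the connected case, $\hat x^0-x^0=(\alpha+\beta e^{-t})\one$. Each entry of its output is $c_1\alpha+(c_1-c_2)\beta e^{-t}$, which gives the second claim.
\end{IEEEproof}

\begin{lem}\label{lem:gram}
Let $\Lap$ be connected, let $T$ be admissible, and put $Y=T^\top T-I$. Then $\Lap Y=Y\Lap$ and $E^\top YE=0$. Moreover, every nonnegative column of $T$ of norm at least one is a coordinate vector.
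\end{lem}
\begin{IEEEproof}
Let $\Lh=T\Lap T^{-1}$. The matrix $T^\top T\Lap=T^\top\Lh T$ is symmetric, so $T^\top T$ commutes with $\Lap$. The identity $E^\top YE=0$ follows from $TE=E$.

Next, $\one^\top T\Lap=\one^\top\Lh T=0$, so $T^\top\one$ is a multiple of $\one$. Its entries on $\M$ equal one. Hence each column of $T$ sums to one. A nonnegative vector with sum one has norm at most one, with equality only for coordinate vectors.
\end{IEEEproof}

\begin{lem}\label{lem:path}
Let $Y$ commute with the Laplacian of a uniformly weighted path on $\nu$ vertices. Extend $\e_i$ to all integers $i$ by $\e_{1-i}=\e_i=\e_{i+2\nu}$. There is an even, $2\nu$-periodic function $F$ on $\mathbb{Z}$ with $F(0)=0$ and
\begin{equation}\label{eq:F}
\e_i^\top Y\e_l=F(i-l)+F(i+l-1),\qquad i,l\in\mathbb{Z}.
\end{equation}
\end{lem}
\begin{IEEEproof}
The path has distinct eigenvalues. Its eigenvectors have the entries $\cos((2i-1)j\pi/(2\nu))$, $j=0,\dots,\nu-1$, and this formula respects the extension. The matrix $Y$ is a linear combination of the eigenprojections. The product formula for cosines gives \eqref{eq:F} with $F(s)=\sum_j\gamma_j\cos(sj\pi/\nu)$. Since $i-l$ and $i+l-1$ have opposite parity, we may subtract $(-1)^sF(0)$ from $F(s)$.
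\end{IEEEproof}

\section*{Appendix B: Proof of Theorem~\ref{thm:int}}
Assume (O). On a stealthy pause window with $\Lh=\Lap_r$, Lemma~\ref{lem:modes} applies to $x$ and $\breve x$. For $\mu>0$, the vector $\breve x^\mu(t)-x^\mu(t)$ lies in $\ker(\Lap_r-\mu I)$ and vanishes on $\M$. It is therefore zero, and $\breve x-x=\breve x^0-x^0\in\mathcal{K}$.

Conversely, let $\Lap_rq=\mu q$ with $q\neq0$ and $E^\top q=0$. Then $q$ is not a multiple of $\one$. Take $0\ne f\in\mathcal{S}_\mu$ and apply Proposition~\ref{prop:steer} with $\Lh=\Lap_r$ and $\hat x=x+fq$. On the resulting window, $\breve x-x=fq\notin\mathcal{K}$.

\section*{Appendix C: Proof of Theorem~\ref{thm:exact}}
Write $\Lap=\Lap_r$ and $x=\sum_jf_jq_j$ with $f_j\in\mathcal{S}_{\lambda_j}$. Richness means that $f_j\not\equiv0$ for $j\ge2$.

\subsection*{A. Rigidity Implies Detectability}
If $E^\top q_j=0$, then $I+q_jq_j^\top$ is admissible and is not a permutation matrix. Hence rigidity implies (O).

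Consider a stealthy window. By Lemma~\ref{lem:modes},
\begin{equation}\label{eq:match}
E^\top\hat x^{\lambda_j}=f_jE^\top q_j\not\equiv0,\qquad j=2,\dots,n.
\end{equation}
So $\lambda_2,\dots,\lambda_n$ are eigenvalues of $\Lh$, as is $0$. Thus $\Lh$ has the same $n$ distinct eigenvalues as $\Lap$, and is connected.

Write $\hat x^{\lambda_j}=\hat f_j\hat q_j$, with $\hat q_j$ an eigenvector of $\Lh$. By \eqref{eq:match}, we can rescale $\hat q_j$ so that $E^\top\hat q_j=E^\top q_j$ and $\hat f_j=f_j$. Put $\hat q_1=q_1$, and define the invertible matrix $S$ by $Sq_j=\hat q_j$. Then
\[
\Lh=S\Lap S^{-1},\qquad E^\top S=E^\top,\qquad \hat x-Sx\in\mathcal{K},
\]
the last by Lemma~\ref{lem:modes}. Transposing the first two identities shows that $T=S^{-\top}$ is admissible. So $T$ is a permutation matrix $P$. Then $S=P$, and \eqref{eq:det} holds.

If the window is matched, then $x(t_k)-Px(t_k)$ is a multiple of $\one$. Its entries sum to zero, so $Px(t_k)=x(t_k)$. If $x(t_k)$ has distinct entries, then $P=I$.

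\subsection*{B. Detectability Implies Rigidity}
Let $T$ be admissible, $\Lh=T\Lap T^{-1}$ and $S=T^{-\top}$. By symmetry of $\Lh$, we have $\Lh=S\Lap S^{-1}$. Also $E^\top S=E^\top$. Proposition~\ref{prop:steer} therefore applies to $\hat x=Sx$, and detectability gives a permutation matrix $P$ with $PE=E$ and
\[
\textstyle\sum_jf_j(S-P)q_j\in\mathcal{K}.
\]
Independence of the spaces $\mathcal{S}_\mu$ gives $(S-P)q_j=0$ for $j\ge2$. The vector $Sq_1$ lies in $\ker\Lh$, which $\one$ spans, and it agrees with $q_1$ on $\M$. So $Sq_1=q_1=Pq_1$. Hence $S=P$ and $T=P$.

\section*{Appendix D: Proof of Theorem~\ref{thm:main}}
Throughout, $T$ is admissible, $\Lh=T\Lap T^{-1}$, $u_i=T\e_i$ and $Y=T^\top T-I$. Rigidity is unaffected by multiplying $\Lap$ by a positive constant.

\subsection*{A. The Star}
Scale so that $a_{12}=1$, and put $m=n-2$. Let $\omega_1<\dots<\omega_m\le1/4$ be the other weights, and put $\omega_0=0$. Fallat, Gupta and Lin recover the weights of a graph \emph{known} to be a star by integrating its reversed characteristic polynomial \cite[proof of Thm.~2.6]{fgl24}. We use the same integral, and show that any link between leaves makes it positive.

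\emph{Step 1: Eigenvectors.} Suppose that an eigenvector $q$ of $\Lap$, with eigenvalue $\lambda$, has $[q]_1=0$. Row $i\ge2$ gives $(a_{1i}-\lambda)[q]_i=0$. The weights are distinct, so at most one entry of $q$ is nonzero. Row 1 gives $\sum_{i\ge2}a_{1i}[q]_i=0$, so $q=0$, a contradiction. Hence no eigenvector vanishes at agent 1, and all eigenvalues are simple.

Row 2 reads $[q]_2-[q]_1=\lambda[q]_2$. So $[q]_1\ne[q]_2$ when $\lambda\ne0$, which justifies Remark~\ref{rem:keep}.

\emph{Step 2: A determinant identity.} Since $T$ fixes $\e_1$ and $\e_2$, we have $\Lh\e_2=T\Lap\e_2=\e_2-\e_1$. Therefore
\[
\Lh=\begin{bmatrix}1+\one^\top H\one&-1&-\one^\top H\\-1&1&0\\-H\one&0&H\end{bmatrix},
\]
where $H$ is a symmetric $m\times m$ matrix with nonpositive off-diagonal entries and $H\one\ge0$. The matrix $\Lap$ has the same form, with $H_0=\operatorname{diag}(a_{13},\dots,a_{1n})$. Define the polynomials
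\begin{align*}
\phi(s)&=\det(I-sH),\\
\psi(s)&=\tr\adj(I-sH)-\one^\top\adj(I-sH)\one .
\end{align*}
Where $\phi\ne0$, put $R=(I-sH)^{-1}$. Then $sH+s^2HRH=R-I$. Taking the Schur complement onto the $(1,1)$ entry gives
\begin{align*}
\det(I-s\Lh)&=(1-s)\phi\Big[1-s-\frac{s^2}{1-s}-\one^\top(R-I)\one\Big]\\
&=\phi\,\big[1-2s+(1-s)(m-\one^\top R\one)\big].
\end{align*}
Also $s\phi'=\phi\,(m-\tr R)$ and $\psi=\phi\,(\tr R-\one^\top R\one)$. Hence, as polynomials,
\[
\det(I-s\Lh)=\big(s(1-s)\phi\big)'+(1-s)\psi .
\]
For the diagonal matrix $H_0$, the last term vanishes. Let $\phi_0(s)=\prod_{k=1}^m(1-s\omega_k)$. Since $\Lh$ and $\Lap$ are similar,
\begin{equation}\label{eq:key}
(1-s)\psi=\big(s(1-s)(\phi_0-\phi)\big)'.
\end{equation}
Evaluating \eqref{eq:key} at $s=1$, and integrating it over $[0,1]$, we obtain
\begin{equation}\label{eq:two}
\phi(1)=\phi_0(1),\qquad \int_0^1(1-s)\psi(s)\,ds=0.
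\end{equation}

\emph{Step 3: A bound on $H$.} Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $H$. Deleting agent 1 from $\Lap$ leaves a diagonal matrix with the entries $\omega_1,\dots,\omega_m,1$. By Cauchy interlacing, $\omega_{k-1}\le\lambda_k$ for $k\le m$, and $\lambda_{n-1}\le1$. Interlacing in $\Lh$ gives $\lambda_k\le\mu_k\le\lambda_{k+2}$. Thus
\[
0\le1-\mu_k\le1-\omega_{k-1},\qquad 1\le k\le m-1.
\]
By \eqref{eq:two}, $\prod_{k=1}^m(1-\mu_k)=\prod_{k=1}^m(1-\omega_k)>0$. So the first $m-1$ factors on the left are positive, and dividing by them yields
\[
1-\mu_m\ge(1-\omega_{m-1})(1-\omega_m)\ge9/16.
\]
Hence $H_{ii}\le\mu_m<1/2$ for all $i$, and $I-sH$ is positive definite for $0\le s\le1$.

\emph{Step 4: The sign of $\psi$.} Fix $s\in(0,1]$. Write $I-sH=\Theta+B$, where $\Theta=\operatorname{diag}(\theta_i)$ is the diagonal part. Then $\theta_i>1/2$ and $B$ is entrywise nonnegative. Since $H\one\ge0$, row $i$ of $B$ sums to at most $sH_{ii}<1/2$.

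The map $p\mapsto\Theta^{-1}(\one-Bp)$ is thus a contraction in the maximum norm, and it sends $[0,2]^m$ into $(0,2)^m$. Its fixed point $p=R\one$ therefore has positive entries. Now
\begin{align*}
\one^\top R\one&=2\,\one^\top p-p^\top\Theta p-p^\top Bp\\
&\le\textstyle\sum_i\theta_i^{-1}-p^\top Bp\ \le\ \tr R-p^\top Bp .
\end{align*}
The last step uses $R_{ii}\theta_i\ge1$, which is the Cauchy--Schwarz inequality for $R^{1/2}\e_i$ and $R^{-1/2}\e_i$. So $\psi(s)\ge\phi(s)\,p^\top Bp$. If $H$ were not diagonal, $\psi$ would be positive on $(0,1]$, contradicting \eqref{eq:two}.

\emph{Step 5: Conclusion.} Since $H$ is diagonal, $\psi=0$. Integrating \eqref{eq:key} from $0$ to $s$ gives $\phi=\phi_0$. The diagonal of $H$ is thus a rearrangement of that of $H_0$. So $\Lh=P\Lap P^\top$ for a permutation matrix $P$ with $PE=E$.

The matrix $P^\top T$ commutes with $\Lap$, so it equals $\sum_j\gamma_jq_jq_j^\top$ for some scalars $\gamma_j$. It fixes $\e_1$, and $q_j^\top\e_1\ne0$ by Step 1. Hence every $\gamma_j$ equals one, and $T=P$.

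\subsection*{B. The Path}
Scale the weights to one. The eigenvalues are distinct. Extend $\e_i$ and $u_i=T\e_i$ to $i\in\mathbb{Z}$ as in Lemma~\ref{lem:path}. Then $\e_i=\e_l$ if and only if $2i-1\equiv\pm(2l-1)\pmod{4n}$. The symmetric matrix $N=2I-\Lh$ has nonnegative off-diagonal entries. From $\Lh T=T\Lap$ and Lemmas~\ref{lem:gram} and~\ref{lem:path},
\begin{align}
Nu_i&=u_{i-1}+u_{i+1},\label{eq:rec}\\
u_i^\top u_l-\e_i^\top\e_l&=F(i-l)+F(i+l-1).\label{eq:gram}
\end{align}
We show that all columns of $T$ are coordinate vectors. They are distinct because $T$ is invertible, so this proves the claim.

\emph{Case 1: $3\nmid n$.} Choose $d$ with $3d\equiv1\pmod{4n}$. It is odd. For $t\in\mathbb{Z}$, put $v_t=u_i$, where $2i-1=d(2t-1)$. Since $d$ is a unit modulo $4n$, the vectors $v_1,\dots,v_n$ are the columns of $T$ in another order, and $v_{1-t}=v_t=v_{t+2n}$. With $G(s)=F(ds)$, equations \eqref{eq:rec} and \eqref{eq:gram} become
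\begin{align}
Nv_t&=v_{t-3}+v_{t+3},\nonumber\\
v_t^\top v_l-\e_t^\top\e_l&=G(t-l)+G(t+l-1).\label{eq:G}
\end{align}
We have $3(2b-1)=4n\pm1$. For $i\in\M$, the numbers $3(2i-1)$ are therefore $1,3,5,7$ in some order, up to sign and modulo $4n$. Hence $v_1,\dots,v_4$ are coordinate vectors.

Suppose that $v_1,\dots,v_t$ are coordinate vectors, where $4\le t<n$. Apply \eqref{eq:G} to the pairs $(l,l)$ and $(l+1,l)$ within $\{1,\dots,t\}$. Since $G(0)=0$, this gives $G=0$ on $\{0,\dots,2t-1\}$. Consequently
\[
v_{t+1}^\top v_l=G(t+1-l)+G(t+l)=0,\quad 1\le l\le t-1.
\]
The vector $v_{t+1}=Nv_{t-2}-v_{t-5}$ can be negative only at the positions of $v_{t-2}$ and $v_{t-5}$. Both vectors are among $v_1,\dots,v_{t-1}$, because $v_0=v_1$ and $v_{-1}=v_2$. So $v_{t+1}\ge0$.

Next, $G(2)=0$, $\e_{t+2}\ne\e_t$ and $v_{t-4}^\top v_t=0$. Therefore
\[
\|v_{t+1}\|^2-1=G(2t+1)=v_{t+2}^\top v_t=v_t^\top Nv_{t-1}\ge0.
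\]
By Lemma~\ref{lem:gram}, $v_{t+1}$ is a coordinate vector. This completes the induction.

\emph{Case 2: $n=3k$, $k\ge2$.} Now $\M=\{1,2k-1,2k,2k+1\}$. Put $v_{a,t}=u_{2ka+t}$ for $a\in\mathbb{Z}/3\mathbb{Z}$. The vectors with $1\le t\le k$ list each column of $T$ once. For both $t=0$ and $t=1$, the three vectors $v_{a,t}$ are $\e_1,\e_{2k},\e_{2k+1}$ in some order. Also $v_{2,2}=\e_{2k-1}$.

Let $a,a',a''$ be the three residues in any order, so that $2a\equiv a'+a''\pmod3$. Let $\epsilon\in\{0,1\}$. By \eqref{eq:F}, the difference
\[
\e_{2ka+t+\epsilon}^\top Y\e_{2ka+t}-\e_{2ka'+t+\epsilon}^\top Y\e_{2ka''+t}
\]
equals $F(\epsilon)-F(2k(a'-a'')+\epsilon)$, which does not depend on $t$. It vanishes at $t=0$, since $E^\top YE=0$. Hence
\begin{align}
\|v_{a,t}\|^2&=1+v_{a',t}^\top v_{a'',t},&&1\le t\le k,\label{eq:n}\\
v_{a,t+1}^\top v_{a,t}&=v_{a',t+1}^\top v_{a'',t},&&1\le t<k.\label{eq:x}
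\end{align}

Suppose that all $v_{a,l}$ with $1\le l\le t$ are coordinate vectors, where $1\le t<k$. The vector $v_{a,t+1}=Nv_{a,t}-v_{a,t-1}$ can be negative only at the positions of $v_{a,t}$ and $v_{a,t-1}$. We check these two entries.

Let $t=1$. By \eqref{eq:x}, the product $v_{a,2}^\top v_{c,1}$ depends only on $a+c$ modulo 3. It vanishes for $a=2$ and every $c$, so it always vanishes. Since $v_{a,0}$ is one of the $v_{c,1}$, both entries are zero.

Let $t\ge2$. By \eqref{eq:x}, \eqref{eq:rec} and the symmetry of $N$,
\begin{align*}
v_{a,t+1}^\top v_{a,t}&=v_{a'',t}^\top Nv_{a',t}\ge0,\\
v_{a,t+1}^\top v_{a,t-1}&=v_{a,t}^\top(v_{a,t}+v_{a,t-2})-1=0.
\end{align*}

In both cases, the three vectors $v_{a,t+1}$ are nonnegative. By \eqref{eq:n}, their norms are at least one. By Lemma~\ref{lem:gram}, they are coordinate vectors, which completes the induction.

\subsection*{C. General Graphs}
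Zero forcing was applied to the identification of weights on a known graph in \cite{wtc18}. Recognizing unknown vertices through sign conditions is in the spirit of \cite{bill21}. Here we must first show that $T$ is orthogonal.

\emph{Step 1: The monitored set.} Run the forcing process from a minimum zero forcing set. Each vertex forces at most once. The forces therefore partition $\mathbb{V}$ into $Z$ paths, called chains, whose first vertices form that set. On a chain with $\nu$ vertices, put $p=\lceil\sqrt\nu\,\rceil$, and monitor the positions $1,\dots,p$ and all multiples of $p$. These number $p-1+\lfloor\nu/p\rfloor\le2\sqrt\nu$. By the Cauchy--Schwarz inequality, $|\M|\le2\sqrt{nZ}$.

\emph{Step 2: Orthogonality.} We claim that, for almost all weights, the linear map
\begin{equation}\label{eq:map}
X\mapsto(\Lap X-X\Lap,\ E^\top XE)
\end{equation}
is injective on symmetric matrices. Its minors are polynomials in the weights, so it suffices to find one real weighting for which it is injective. Give weight zero to the links outside the chains. Give each chain a uniform positive weight, chosen so that different chains share no nonzero eigenvalue.

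Let $X$ be in the kernel of \eqref{eq:map}. A block of $X$ between two chains intertwines their Laplacians, so it is a multiple of $\one\one^\top$. The first vertices of both chains are monitored, so this block is zero.

A diagonal block has the form \eqref{eq:F}. The monitored positions $1,\dots,p$ give $F=0$ on $\{0,\dots,2p-1\}$, as in Case 1 above. Suppose that $l\le\nu$ is a multiple of $p$ and that $F=0$ on $\{0,\dots,l-1\}$. The entries $(i,l)$ with $i\le p$ then give $F(l+i-1)=-F(l-i)=0$. So $F=0$ on $\{0,\dots,l+p-1\}$. By induction, $F=0$ on $\{0,\dots,\nu\}$, and hence everywhere. Thus $X=0$, which proves the claim.

Almost all weights on a connected graph also give distinct eigenvalues \cite[Thm.~3.1]{ppp18}, \cite[Thm.~1.2]{pgpr26}. Fix positive weights with both properties. By Lemma~\ref{lem:gram}, $Y=0$, so $T$ is orthogonal.

\emph{Step 3: Forcing.} We show that $u_j$ is a coordinate vector for every $j$ in the current black set $\mathbb{B}$. This holds at the start, when $\mathbb{B}\subseteq\M$. If $i$ forces $l$, then $\Lh u_i=T\Lap\e_i$ gives
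\[
a_{il}u_l=-\Lh u_i+\textstyle\sum_{j\in\mathbb{B}}[\Lap]_{ji}u_j .
\]
At the positions of the $u_j$, $j\in\mathbb{B}$, the vector $u_l$ vanishes by orthogonality. At every other position, the right side is an off-diagonal entry of $-\Lh$. So $u_l\ge0$ and $\|u_l\|=1$, and Lemma~\ref{lem:gram} applies. All vertices eventually become black, so $T$ is a permutation matrix.

\section*{Appendix E: Proof of Theorem~\ref{thm:one}}
Let $\M=\{i\}$ and $\Lap=\Lap_r$. Suppose first that (O) fails. Appendix B gives stealthy pause windows with $\hat x=x+\gamma fq$ for every $\gamma\in\mathbb{R}$. Since $fq\notin\mathcal{K}$, each permutation matrix satisfies \eqref{eq:det} for at most one $\gamma$. So the attack is not detectable.

Now assume (O). As $|\M|=1$, the eigenvalues are distinct and $[q_j]_i\ne0$ for all $j$. Every list consisting of $0$ and $n-1$ positive numbers is the spectrum of a Laplacian whose off-diagonal entries are all negative \cite[Thm.~2.5]{fgl24}. Let $\Lap'$ be such a matrix with the spectrum of $\Lap$, and let $q_j'$ be its unit eigenvectors.

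Let $U$ range over the rotations that fix $\one$. They form a connected group of positive dimension, which is transitive on the unit sphere of $\one^\perp$. We use three facts.
\begin{itemize}
\item For $U$ near $I$, the matrix $\Lh=U\Lap'U^\top$ is a Laplacian.
\item Each analytic function $U\mapsto[Uq_j']_i$ is not identically zero, so its zeros form a null set.
\item Since the eigenvalues are distinct, only finitely many $U$ make $\Lh$ equal to $P\Lap P^\top$ for some permutation matrix $P$.
\end{itemize}
Choose $U$ near $I$ outside these exceptional sets. Put $\hat q_j=Uq_j'$ and
\[
S=\sum_{j=1}^n\frac{[q_j]_i}{[\hat q_j]_i}\,\hat q_jq_j^\top .
\]
Then $\Lh S=S\Lap$ and $\e_i^\top S=\e_i^\top$. Proposition~\ref{prop:steer}, applied to $\hat x=Sx$, gives a stealthy window on which \eqref{eq:det} fails for every $P$.

\section*{Appendix F: Proof of Theorem~\ref{thm:alg}}
1) Until the first alarm, $\rho=0$. So $\tilde x=x$ and $\breve y=y$. The tests at $t_k$ supply the hypotheses of Theorem~\ref{thm:exact}, which gives the claim.

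2) Without attacks, the observer reproduces the state, so $\rho=0$. The state at $t_k$ is an invertible linear image of the initial state. The tests at $t_k$ thus fail only on finitely many proper subspaces of initial states. The union over $k$ has measure zero.

3) Without attacks, the error $\delta=\tilde x-x$ obeys
\begin{equation}\label{eq:err}
\ddot\delta+(I+c_2EE^\top)\dot\delta+(\Lap_{\sigma(t)}+c_1EE^\top)\delta=0.
\end{equation}
The motion $x$ obeys the same equation with $c_1=c_2=0$, so we treat both together. Fix a topology $\Lap_r$. Each characteristic root $s$ satisfies $s^2+\kappa_1s+\kappa_0=0$, where $\kappa_1\ge1$ and $\kappa_0\ge0$ are Rayleigh quotients of the two coefficient matrices. Hence $\operatorname{Re}s<0$ or $s=0$.

The root $s=0$ occurs only if $c_1=0$, and its eigenvector is then $(\delta,\dot\delta)=(\one,0)$. It is algebraically simple. Indeed, a Jordan chain would require $\Lap_r\xi=-(I+c_2EE^\top)\one$ for some $\xi$, and multiplying by $\one^\top$ rules this out.

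So every mode of \eqref{eq:err} is Hurwitz on $\mathbb{R}^{2n}$ if $c_1=1$. If $c_1=0$, every mode is Hurwitz on the quotient by the common invariant line through $(\one,0)$. On the relevant space, the transition matrix over one period tends to zero as $\tau_0\to\infty$. It is therefore a contraction for large $\tau_0$, which proves the claim.

\end{document}
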